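# Closed-loop cost of optimistic planning and moment-based feedback with a randomly sampled scalar gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the closed-loop cost of controllers built on the Lipschitz uncertainty set of Khattabi, Tacchi-Bénard and Olaru. The system has $n\ge2$ states, one input with quadratic cost, and a smooth positive unknown gain with a strict Lipschitz bound. Its optimal trajectories are regular and avoid the constraints. The data are $N$ noise-free uniform samples, of spacing $\epsilon\asymp N^{-1/n}$, and all optimization problems are solved exactly. Under a nondegeneracy condition, optimistic planning and planning by Lipschitz interpolation have excess cost of exact order $\epsilon^{4/3}$, in open loop and with fast replanning. In contrast, a polynomial feedback of suitable degree, fitted to the optimistic occupation measure of a box of initial states, has excess cost at most $\epsilon^{2-\nu}$ for any fixed $\nu>0$. An example with $n\ge3$ shows that the exponent $2$ is optimal for this feedback, for degrees up to a small power of $1/\epsilon$. All bounds hold with high probability.

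## 1 Introduction

We ask how well a system can be controlled from samples of its input gain and a bound on the Lipschitz constant of that gain. In [1], this information defines an uncertainty set, and a best-case control problem over the set gives a lower bound on the optimal cost. Two control laws are extracted. The first follows the optimistic plan. The second, called the Christoffel-Darboux (CD) feedback, is a constrained least-squares fit to the optimal occupation measure. One of the benchmarks is predictive control with Lipschitz interpolation (LI-MPC). The lower bound is proved to converge, but the closed loops are only evaluated numerically.

For known models, moment-based extraction goes back to [2]. Convergence of a related scheme is proved in [3], and [4] bounds the performance loss by a Sobolev norm of the error in the value function. For Lipschitz interpolation, robust stability follows from uniform error bounds [5]. Applied to the cost, such bounds give a loss linear in the model error. For linear-quadratic problems, the loss of certainty equivalence is known to be quadratic [6]. We show that neither order is correct for planning with the models of [1].

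The exponent that we find is familiar in random media. A $4/3$ law for fronts in weak disorder was proposed by Kerstein and Ashurst [7] and derived through the Burgers equation by Mayo and Kerstein [8]. The same balance between Dirichlet energy and noise appears in [9]. We also borrow the idea of deforming the environment without changing its law, used for instance in [10, 11]. Here the dynamics are nonlinear and underactuated, no exact symmetry is available, and the quantity of interest is the cost on the true system.

Let $\epsilon\asymp N^{-1/n}$ be the sample spacing. For a smooth scalar gain, uniform noise-free samples and a regular problem (Assumptions 1 and 2), the contributions are the following.

- **A lower bound for planning.** Under a nondegeneracy condition (Assumption 3), globally optimal optimistic planning and LI-MPC lose exactly the order $\epsilon^{4/3}$, in open loop or with replanning step at most $\sqrt\epsilon$. The gap of the best-case bound is $A\epsilon+\Theta(\epsilon^{4/3})$, with $A$ explicit (Theorem 1).
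- **A better rate for the CD feedback.** With exact moments and a suitable degree, it loses at most $\epsilon^{2-\nu}$ (Theorem 2). It thus outperforms the optimistic plans to which it is fitted.
- **A limit to this improvement.** In an explicit example with $n\ge3$, its average loss is at least $c\epsilon^2$ for all degrees up to $\epsilon^{-c}$ (Proposition 4).

Asymptotically, the ranking of LI-MPC and the CD feedback is therefore the reverse of that observed in [1] with 40 samples and fixed discretizations.

Section 2 states the assumptions and defines the controllers. Section 3 analyzes the planning problem with random data. Section 4 proves the two theorems, and Section 5 treats the example.

**Notation:** $|\cdot|$ is the Euclidean norm or the volume, and $B(x,s)$ is a closed ball. For a curve, $\|y\|_H\triangleq\|y\|_\infty+\|\dot y\|_{L^2}$. Constants $c,C>0$ depend only on the fixed problem data and may change between lines. The parameter $\epsilon$ is small, $\Lambda\triangleq\log(1/\epsilon)$ and $\rho\triangleq\epsilon\Lambda$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(\epsilon^k)$ for every $k$.

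## 2 Optimal control with a sampled gain

Let $n\ge2$, let $e$ be the last basis vector of $\mathbb R^n$, and let $V(t,x)$ be the value function of

$$
\inf\ J\triangleq\int_0^T\big(q(x)+u^2\big)\,dt+h(x(T)),\qquad \dot x=f(x)+g(x)\,u\,e,\quad x(t)\in\mathcal X,\quad u(t)\in\mathcal U. \tag{1}
$$

Here $f,q,h$ are polynomials, $\mathcal U=[-\bar u,\bar u]$, and $\mathcal X$ is a compact semi-algebraic set equal to the closure of its interior. Up to a scaling of the cost, all benchmarks of [1] have this form. Fix a closed box $\mathcal X_0$ with nonempty interior and a point $x_0\in\mathcal X_0$. Put $V^\star\triangleq V(0,x_0)$, and write $da$ for the uniform probability measure on $\mathcal X_0$.

**Assumption 1.** The gain $g\in C^\infty(\mathbb R^n)$ is positive on $\mathcal X$, and its Lipschitz constant $K_0$ on $\mathcal X$ is strictly less than a known constant $K$. It is known exactly at $N$ independent uniform points $x_i\in\mathcal X$. We set $\epsilon\triangleq(|\mathcal X|/N)^{1/n}$.

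**Assumption 2.** From each $a\in\mathcal X_0$, problem (1) has a unique optimal pair $(x^a,u^a)$. This pair is continuous, with values in the interior of $\mathcal X\times\mathcal U$. The curve $x^a$ is injective and has nonzero velocity. The function $V$ is $C^\infty$ near $\mathcal T\triangleq\{(t,x^a(t)):t\in[0,T],\ a\in\mathcal X_0\}$.

Put $\kappa\triangleq-\frac12g\,\partial V/\partial x_n$ and $F\triangleq f+g\kappa e$. The Hamilton-Jacobi-Bellman (HJB) equation gives $u^a=\kappa(t,x^a)$, so $x^a$ is smooth in $(t,a)$. Define
$$\mathcal N\triangleq\{(t,x):|x-x^a(t)|\le d_0\text{ for some }a\in\mathcal X_0\}.$$
Choose $d_0,c_u>0$ so small that $V$ is smooth and $|\kappa|\le\bar u-3c_u$ near $\mathcal N$, and that a compact set $\mathcal X'\subset\operatorname{int}\mathcal X$ contains a neighborhood of the projection of $\mathcal N$.

On $\mathcal N$, the HJB equation reads $\partial_tV+\nabla V\cdot f+q=\kappa^2$. Hence any trajectory from $a$ that stays within $d_0$ of $x^a$ has *excess cost*

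$$
\mathcal E(x)\triangleq J(x)-V(0,a)=\int_0^Tv^2\,dt,\qquad v\triangleq u-\kappa(t,x). \tag{2}
$$

Since $\dot x=F(t,x)+g(x)ve$, Gronwall's lemma also gives

$$
\|x-x^a\|_H+\|u-u^a\|_{L^2}\le C\sqrt{\mathcal E(x)}. \tag{3}
$$

The uncertainty set of [1] is the interval $\mathcal G(x)=[\underline g(x),\overline g(x)]$, where
$$\overline g(x)=\min_i\big(g(x_i)+K|x-x_i|\big),\qquad \underline g(x)=\max_i\big(g(x_i)-K|x-x_i|\big).$$
Fix $\theta\in[0,1]$. The *model* is problem (1) with $g$ replaced by the $K$-Lipschitz function $g_\theta\triangleq\theta\overline g+(1-\theta)\underline g$. Its optimal value from $(0,a)$ is $V_\theta(a)$.

**Definition 1.** A *plan* is a globally optimal input of the model from a given time and state, together with its model trajectory. For $T/\Delta\in\mathbb N$, the *planning controller* with step $\Delta$ computes a plan from the current state at each time $j\Delta$. It applies that input to the true system until time $(j+1)\Delta$. Ties are broken arbitrarily.

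The case $\theta=\frac12$ is LI-MPC with an exact solver. The case $\theta=1$ is optimistic planning (see Proposition 1). It is the ideal law that [1, Section 5.1] approximates by means of a polynomial subsolution.

For an initial law $\mu_0$, the best-case linear program (LP) of [1] minimizes $\int(q+u^2)\,d\mu+\int h\,d\mu_T$. The unknowns are nonnegative measures: $\mu_T$ on $\mathcal X$, and $\mu$ on the points $(t,x,b,u)$ with $t\in[0,T]$, $x\in\mathcal X$, $b\in\mathcal G(x)$ and $u\in\mathcal U$. They satisfy, for all $\varphi\in C^1$,
$$\int\varphi(T,\cdot)\,d\mu_T-\int\varphi(0,\cdot)\,d\mu_0=\int\big(\partial_t\varphi+\nabla\varphi\cdot(f+bue)\big)\,d\mu .$$
For $\mu_0=\delta_{x_0}$, the optimal value is the bound $w_\infty^\star$ of [1].

**Definition 2** ([1, Section 5.2]). Let $\mu$ be optimal for $\mu_0=da$. Let $\mathcal K_r$ be the set of polynomials of degree at most $r$ mapping $[0,T]\times\mathcal X$ into $\mathcal U$. The *CD feedback* $\hat\kappa_r$ minimizes $\int(p(t,x)-u)^2d\mu$ over $p\in\mathcal K_r$.

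The last assumption is needed only for the lower bounds of Theorem 1.

**Assumption 3.** At some time $t_0$, the optimal input from $x_0$ is nonzero and the velocity $\dot x^{x_0}(t_0)$ is not parallel to $e$. If $\theta=\frac12$, this velocity and $\nabla g(x^{x_0}(t_0))$ are moreover linearly independent.

**Remark 1.** Some extra condition is necessary for $\theta=\frac12$, since $g_{1/2}=g$ when $g$ is constant.

## 3 The planning problem with random data

### 3.1 Reduction to a local random field

Let $\omega$ be a Poisson process on $\mathbb R^n$ of intensity $\epsilon^{-n}$. With probability at least $cN^{-1/2}$, the set $\omega\cap\mathcal X$ has exactly $N$ points, and these are then independent and uniform. It therefore suffices to prove every w.o.p. statement for the dataset $\omega\cap\mathcal X$.

Put $K_1\triangleq K-K_0$. For $x,z\in\mathcal X$,
$$b^\pm(x,z)\triangleq K|z-x|\pm\big(g(z)-g(x)\big)\in\big[K_1|z-x|,\ 2K|z-x|\big].$$
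The minima of $b^+$ and $b^-$ over the samples $z$ are $\overline g-g$ and $g-\underline g$. For $x\in\mathcal X'$ and $0<s\le\rho$, define
$$\delta_s^\pm(x)\triangleq\min\Big\{K_1s,\ \min_{z\in\omega\cap\mathcal X}b^\pm(x,z)\Big\},\qquad R_s\triangleq\Big(1+\frac{\theta\delta_s^+-(1-\theta)\delta_s^-}{g}\Big)^{-2}-1 .$$
We drop the index when $s=\rho$, and put $m\triangleq\mathbb ER$.

The linearization of $b^+$ is $Q_x(z)\triangleq K|z|+\nabla g(x)\cdot z$. The set $\{Q_x\le1\}$ is an ellipsoid with center $-\nabla g/(K^2-|\nabla g|^2)$ and volume
$$\Upsilon(x)\triangleq|B(0,1)|\,K\,\big(K^2-|\nabla g(x)|^2\big)^{-(n+1)/2}.$$

**Lemma 1.** *The following hold on $\mathcal X'$.*

1. *$R_s$ is $C$-Lipschitz, and $R_s(x)$ depends only on $\omega\cap B(x,s)$. Moreover $|R_s(x)|\le C\min\{s,\operatorname{dist}(x,\omega)\}$ and $\mathbb P(R_s(x)\ne R(x))\le e^{-c(s/\epsilon)^n}$.*
2. *$m$ is $C\rho$-Lipschitz and $m=-2(2\theta-1)\,\Gamma(1+\frac1n)\,\epsilon/(g\Upsilon^{1/n})+O(\rho^2)$, where $\Gamma$ is Euler's function.*
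3. *W.o.p., $R=g^2/g_\theta^2-1$. For each fixed $\eta>0$, w.o.p. $\overline g-\underline g\le\eta$ on all of $\mathcal X$.*

*Proof.* Samples outside $B(x,s)$ do not affect $\delta_s^\pm(x)$. The truncation is inactive as soon as $B(x,K_1s/2K)$ contains a sample. This gives item 1. Item 3 follows by a union bound over a grid, since $e^{-c\Lambda^n}$ decays faster than any power of $\epsilon$.

For item 2, translate $\omega$ together with $x$. For $|z|\le\rho$, the map $x\mapsto g(x+z)-g(x)$ is $C\rho$-Lipschitz. The translated field is therefore $C\rho$-Lipschitz, and so is its mean $m$. Finally, $b^\pm(x,z)=Q_x(\pm(z-x))+O(\rho^2)$ for $|z-x|\le\rho$, and

$$
R=-\frac2g\big(\theta\delta^+-(1-\theta)\delta^-\big)+O(\rho^2),\qquad \mathbb P\Big(\min_{z\in\omega}Q_x(\pm(z-x))>\epsilon s\Big)=e^{-\Upsilon(x)s^n}. \tag{4}
$$

Integrating over $s$ gives the formula for $m$. ∎

Pathwise statements about the model are made from now on in the event of item 3, with $\eta$ small. In particular $\underline g>0$.

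**Proposition 1.** *We have $w_\infty^\star=V_1(x_0)$. For $\mu_0=da$, the $(t,x,u)$-marginal of any optimal $\mu$ is a mixture of occupation measures of plans for $\theta=1$, with initial law $da$.*

*Proof.* For a feasible $\mu$, put $\hat u(t,x)\triangleq\mathbb E_\mu[bu\mid t,x]/\overline g(x)\in\mathcal U$. The superposition principle [12, Theorem 8.2.1] represents a probability solution of the continuity equation with bounded Borel velocity as a mixture of integral curves. We apply it to the velocity $f+\overline g\hat ue$.

Since $0<b\le\overline g$, Jensen's inequality gives $\hat u^2\le\mathbb E_\mu[u^2\mid t,x]$, with equality only if $u=\hat u$ almost surely. The objective is thus at least $\int V_1\,d\mu_0$. A measurable selection of plans attains this value. Equality forces $u=\hat u$, and forces almost every curve to be a plan. ∎

A trajectory of the true system with input $u$ is also a trajectory of the model, with input $\tilde u\triangleq gu/g_\theta$. We call it a *path* if it stays in $\mathcal X$ and, at almost every time, $u\in\mathcal U$ or $\tilde u\in\mathcal U$. Its model cost $J_\theta$ is $J$ with $\tilde u$ in place of $u$. For the initial state $a$, put $\alpha\triangleq(u^a)^2$ and
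$$M(a)\triangleq\int_0^T\alpha\,m(x^a)\,dt,\qquad S(y)\triangleq\int_0^T\alpha(t)\,(R-m)(y(t))\,dt .$$

**Lemma 2.** *A path from $a\in\mathcal X_0$ that stays within $d_0$ of $x^a$ satisfies*

$$
J_\theta(x)=V(0,a)+M(a)+\mathcal E(x)+S(x)+O\big(\rho\sqrt{\mathcal E(x)}\big). \tag{5}
$$

*Every path with $J_\theta(x)\le V_\theta(a)+\epsilon$ stays within $d_0/2$ of $x^a$ and has $\mathcal E(x)\le C\rho$.*

*Proof.* We have $J_\theta=J+\int u^2R(x)\,dt$. By (3) and Lemma 1, replacing $u^2$ by $\alpha$, and then $m(x)$ by $m(x^a)$, changes this by $O(\rho\sqrt{\mathcal E})$. This proves (5).

There is $\eta_0>0$, independent of $a$, such that every trajectory in $\mathcal X$ with $|u|\le\bar u+\eta_0$ and $J\le V(0,a)+\eta_0$ stays within $d_0/2$ of $x^a$. Otherwise, weak compactness of the inputs and lower semicontinuity of $J$ would produce a second optimal trajectory from some point of $\mathcal X_0$.

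The path $x^a$ is admissible for the model, so $V_\theta(a)\le V(0,a)+C\rho$. Every path has $|u|\le\bar u+C\eta$ and $|J-J_\theta|\le C\eta$. For small $\eta$, this localizes the paths in question. They then satisfy $|J-J_\theta|\le C\rho$, which bounds $\mathcal E$. ∎

### 3.2 Uniform control of the fluctuations

Let $\mathcal B_a(\sigma)\triangleq\{y:\|y-x^a\|_H\le\sigma\}$, where $\sigma\le\Lambda\sqrt\epsilon$ throughout. Assumption 2 and compactness give $|x^a(t)-x^a(t')|\ge c|t-t'|$. The increments of $y-x^a$ are at most $\sigma|t-t'|^{1/2}$. Hence every $y\in\mathcal B_a(\sigma)$ satisfies

$$
|y(t)-y(t')|\ge c|t-t'|\qquad\text{if }|t-t'|\ge C\sigma^2. \tag{6}
$$

**Lemma 3.** *Fix $y\in\mathcal B_a(\sigma)$. Let $D(t)$ depend only on $\omega\cap B(y(t),2\rho)$, with $|D|\le D_0$ and $\iint|\operatorname{Cov}(D(t),D(t'))|\,dt\,dt'\le\Sigma$. Then, for $\lambda>0$,*

$$
\mathbb P\Big(\Big|\int_0^T(D-\mathbb ED)\,dt\Big|>C\big(\sqrt{\Sigma\lambda}+D_0\epsilon\Lambda^2\lambda\big)\Big)\le4e^{-\lambda}. \tag{7}
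$$

*One may always take $\Sigma=C\epsilon\Lambda^2\sup_t\mathbb ED(t)^2$. One may take $\Sigma=C\eta^2(\epsilon+\sigma^2)|I|$ in either of two cases:*

- *$D=\alpha R(y)$, with $\eta=\epsilon$ and $I=[0,T]$;*
- *$D=\alpha(R(y)-R(y'))$, where $y'$ is deterministic, $\|y-y'\|_\infty\le\eta\le3\epsilon$, and $y'=y$ outside an interval $I$.*

*Proof.* Cut $[0,T]$ into intervals of length $C\epsilon\Lambda^2$. By (6), the integrals over the even intervals are independent, and so are those over the odd intervals. Bernstein's inequality for each family gives (7). The same independence gives the first choice of $\Sigma$.

In the two special cases, $(\mathbb ED(t)^4)^{1/4}\le C\eta$, and this remains true with $R_s$ in place of $R$. Put $\ell=|y(t)-y(t')|$. The covariance vanishes if $\ell>4\rho$. If $20\epsilon\le\ell\le4\rho$, replacing $R$ by $R_{\ell/4}$ makes the two variables independent. By Lemma 1 and Hölder's inequality, this changes each of them by at most $C\eta e^{-c\ell/\epsilon}$ in $L^2(\mathbb P)$. In all cases the covariance is thus at most $C\eta^2e^{-c\ell/\epsilon}$ in absolute value. Integrate using (6). ∎

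**Proposition 2.** *W.o.p., for all $a\in\mathcal X_0$ and all $\sigma\in[\epsilon^{3/4},\Lambda\sqrt\epsilon]$,*

$$
\sup_{y\in\mathcal B_a(\sigma)}|S(y)|\le C\epsilon\sqrt{\sigma\,(1+\sigma^2/\epsilon)}. \tag{8}
$$

*Consequently, there is a constant $C_1$ such that every path with $J_\theta(x)\le V_\theta(a)+\epsilon^{4/3}$ has $\mathcal E(x)\le C_1\epsilon^{4/3}$.*

*Proof.* Fix $a$ and $\sigma$. For $\eta\le\sigma$, the Sobolev ball $\mathcal B_a(\sigma)$ contains an $\eta$-net for the uniform norm with at most $e^{C\sigma/\eta}$ elements [13]. Take such nets at the scales $\eta_j=2^{-j}\epsilon$, from $j=0$ down to $\eta_j\asymp\epsilon^2$. Let $y_j$ be a nearest point to $y$ in the $j$th net.

Apply (7) to all possible terms $S(y_0)$ and $S(y_j)-S(y_{j-1})$, with $\lambda=C'\sigma/\eta_j\ge\epsilon^{-1/4}$ and $C'$ large. By a union bound, w.o.p. every term of level $j$ is at most
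$$C\sqrt{\eta_j\,\sigma(\epsilon+\sigma^2)}+C\epsilon\Lambda^3\sigma$$
in absolute value. The first parts form a geometric series. The second parts sum to $O(\epsilon\Lambda^4\sigma)=o(\epsilon\sqrt\sigma)$. The remainder is $O(\epsilon^2)$, since $R$ is Lipschitz. A further union bound, over dyadic $\sigma$ and an $\epsilon^2$-net of $\mathcal X_0$, proves (8).

For the last claim, suppose $\mathcal E\ge\epsilon^{4/3}$, and recall that $\mathcal E\le C\rho$. Comparing $x$ with $x^a$ through (3), (5) and (8) gives
$$\mathcal E\le C\epsilon\,\mathcal E^{1/4}\sqrt{1+\mathcal E/\epsilon}+C\rho\sqrt{\mathcal E}+\epsilon^{4/3}.$$
This yields first $\mathcal E\le C\epsilon^{4/3}\Lambda\le\epsilon$, and then $\mathcal E\le C_1\epsilon^{4/3}$. ∎

### 3.3 A path that exploits the samples

A detour of width $\epsilon$ and duration $L$ costs about $\epsilon^2/L$. It changes the model cost by a random amount of size $\sqrt{\epsilon^3L}$. These quantities balance at $L\asymp\epsilon^{1/3}$, which suggests the next construction.

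**Proposition 3.** *Under Assumption 3, w.o.p. $V_\theta(x_0)\le V^\star+M(x_0)-c\epsilon^{4/3}$.*

*Proof.* Let $a=x_0$, and let $I$ be a nontrivial compact interval on which Assumption 3 holds. Put $L=L_0\epsilon^{1/3}$, where $L_0$ will be fixed last. The constants $c,C$ below do not depend on $L_0$.

*Step 1: the detours.* Choose $k\asymp1/L$ intervals $[t_j,t_j+L]\subset I$ at mutual distance at least $L$. Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1$ and $\int\psi=0$. For $\mathcal I\subset\{1,\dots,k\}$, put
$$\psi_{\mathcal I}(t)=\epsilon\sum_{j\in\mathcal I}\psi\Big(\frac{t-t_j}L\Big),\qquad y_{\mathcal I}=x^a+\psi_{\mathcal I}\,e .$$
Let $x_{\mathcal I}$ solve $\dot x=F(t,x)+\dot\psi_{\mathcal I}e$ from $a$. It has $|v|\le C\epsilon/L$, so it is admissible for the model and $\mathcal E(x_{\mathcal I})\le C\epsilon^2/L^2$.

The difference $\beta=x_{\mathcal I}-y_{\mathcal I}$ is $O(\epsilon)$ by Gronwall's lemma, so $\dot\beta=F_x(t,x^a)(\beta+\psi_{\mathcal I}e)+O(\epsilon^2)$. The primitive of $\psi_{\mathcal I}$ is $O(\epsilon L)$. Variation of constants and an integration by parts then give $\|\beta\|_\infty\le C\epsilon L$.

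Apply Lemma 3 with $\sigma=\sqrt\epsilon$, $\eta=C\epsilon L$ and $\lambda=2k$. W.o.p., $S(x_{\mathcal I})-S(y_{\mathcal I})=o(\epsilon^{4/3})$ for all $2^k$ sets $\mathcal I$. Also $S(x^a)=O(\epsilon^{11/8})$ by (8). Therefore

$$
S(x_{\mathcal I})=\sum_{j\in\mathcal I}Y_j+o(\epsilon^{4/3}),\qquad Y_j\triangleq S(y_{\{j\}})-S(x^a). \tag{9}
$$

The $Y_j$ are independent and centered, and $\mathbb EY_j^4\le C(\epsilon^3L)^2$ by Lemma 3.

*Step 2: $\mathbb EY_j^2\ge c\epsilon^3L$.* Write $\mathsf D_zY=Y(\omega\cup\{z\})-Y(\omega)$. The first term of the Fock space expansion [14] gives, for any square-integrable $Y$,
$$\operatorname{Var}Y\ge\epsilon^{-n}\int(\mathbb E\,\mathsf D_zY)^2\,dz .$$
We have $\mathsf D_zR(x)=0$ if $|z-x|>\rho$. Otherwise $\mathsf D_z\delta^\pm(x)=-(\delta^\pm(x)-b^\pm(x,z))_+$, and (4) gives
$$\mathbb E\,\mathsf D_zR(x)=\frac{2\epsilon}{g(x)}\,\chi_x\Big(\frac{z-x}\epsilon\Big)+O(\rho^2),$$
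where
$$\chi_x(z)\triangleq\theta\Phi_x(z)-(1-\theta)\Phi_x(-z),\qquad\Phi_x(z)\triangleq\int_{Q_x(z)}^\infty e^{-\Upsilon(x)s^n}ds .$$

Take any sequence $\epsilon\to0$, and indices $j$ with $t_j\to t_*\in I$. Put $x_*=x^a(t_*)$ and $\tau=\dot x^a(t_*)$. Let $e^\perp\ne0$ be the projection of $e$ on $\tau^\perp$, and set $\hat\chi(\xi)=\int_{\mathbb R}\chi_{x_*}(\xi+t'\tau)\,dt'$ for $\xi\in\tau^\perp$.

Use the coordinates $z=x^a(t_j+Ls)+\epsilon\xi$, with $s\in(0,1)$ and $\xi\in\tau^\perp$. They are injective for small $\epsilon$, with Jacobian $(1+o(1))|\tau|L\epsilon^{n-1}$. In the integral defining $Y_j$, substitute $t=t_j+Ls+\epsilon t'$. Only $|t'|\le C\Lambda$ contributes, and $\chi_x$ decays exponentially. Dominated convergence gives
$$\epsilon^{-2}\,\mathbb E\,\mathsf D_zY_j\longrightarrow\frac{2\alpha(t_*)}{g(x_*)}\Big(\hat\chi\big(\xi-\psi(s)e^\perp\big)-\hat\chi(\xi)\Big).$$
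By Fatou's lemma,

$$
\liminf\frac{\mathbb EY_j^2}{\epsilon^3L}\ge c\int_0^1\!\!\int_{\tau^\perp}\big|\hat\chi(\xi-\psi(s)e^\perp)-\hat\chi(\xi)\big|^2d\xi\,ds. \tag{10}
$$

The function $\hat\chi$ is not identically zero. If $\theta\ne\frac12$, its integral is a nonzero multiple of $2\theta-1$. If $\theta=\frac12$, then $|\tau|\int\xi\hat\chi\,d\xi$ is the projection on $\tau^\perp$ of $\int z\,\Phi_{x_*}(z)\,dz$. This vector is a negative multiple of $\nabla g(x_*)$, because the ellipsoids $\{Q_{x_*}\le s\}$ are centered at such multiples. Its projection is nonzero by Assumption 3.

A nonzero continuous function vanishing at infinity has no nonzero period. The right side of (10) is therefore positive. It is also continuous in $t_*\in I$ and independent of $L_0$. By compactness, the claim holds for all $j$ when $\epsilon$ is small.

*Step 3: selection.* As $Y_j$ is centered, its second and fourth moment bounds give $\mathbb E(Y_j)_-\ge c\sqrt{\epsilon^3L}$. The Paley-Zygmund inequality then gives $\mathbb P(Y_j\le-c\sqrt{\epsilon^3L})\ge c$. Let $\mathcal I$ be the set of indices for which this event occurs. By Hoeffding's inequality, w.o.p. it has at least $ck$ elements. From (5) and (9),
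$$J_\theta(x_{\mathcal I})-V^\star-M(x_0)\le\big(CL_0^{-2}-cL_0^{-1/2}+o(1)\big)\epsilon^{4/3}.$$
A large $L_0$ completes the proof. ∎

## 4 Cost of the extracted control laws

### 4.1 From the plans

Replanning corrects the state error, so it might be expected to remove the detours. The next lemma shows that the closed loop instead remains nearly optimal for the model.

**Lemma 4.** *Let $a\in\mathcal X_0$.*

1. *Suppose that a path with $J_\theta\le V_\theta(a)+\epsilon$ ends with a plan on $[s,T]$, where $T-s\ge\sqrt\epsilon$. Then $\tilde u-u^a=o(1)$ uniformly on $[s,T]$.*
2. *For $\Delta\le\sqrt\epsilon$, the closed loop $x$ of the planning controller is well defined, and $J_\theta(x)\le V_\theta(a)+C\rho\sqrt\epsilon$.*

*Proof.* Take a model trajectory within $d_0/2$ of $x^a$. Add to its input a small function $\beta$ with $\int\beta=0$, supported in a window of length $\ell$. Inside the window, the state changes by $O(\|\beta\|_{L^1})$. Afterwards it changes by $O(\ell\|\beta\|_{L^1})$, because $g_\theta(x(t))$ is Lipschitz in $t$. The model cost thus changes by

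$$
\int(2\tilde u\beta+\beta^2)\,dt+O(\ell\|\beta\|_{L^1}). \tag{11}
$$

For item 1, Lemma 2 allows us to use (11). Suppose that the essential oscillation of $\tilde u$ on such a window exceeds $C'\ell$, with $C'$ large. Decrease $\tilde u$ slightly on a set where it is high, and increase it by the same amount on a set of equal measure where it is low. This is admissible and lowers the cost by (11), a contradiction. So $\tilde u$ is $C'$-Lipschitz. By Lemma 2 and (3), $\|\tilde u-u^a\|_{L^2}^2\le C\rho=o(\sqrt\epsilon)$, and item 1 follows.

For item 2, let $z_j$ follow the closed loop until time $j\Delta$, and then the plan $\tilde u$ computed at that time. We prove by induction that
$$J_\theta(z_{j+1})-J_\theta(z_j)\le\begin{cases}C\rho\sqrt\epsilon\,\Delta&\text{if }T-j\Delta\ge2\sqrt\epsilon,\\ C\rho\Delta&\text{otherwise.}\end{cases}$$
These bounds sum to $C\rho\sqrt\epsilon\le\epsilon$, and $J_\theta(z_0)=V_\theta(a)$. Lemma 2 therefore applies to $z_j$ at each stage.

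During the next step, the true system follows the model trajectory with input $\tilde u+\beta$, where $\beta=(g/g_\theta-1)\tilde u=O(\rho)$. In the first case, extend $\beta$ by a constant over one more step, so that $\int\beta=0$. By item 1, both inputs $\tilde u\pm\beta$ are admissible. Let $c_\pm$ be the corresponding changes in model cost. Then:

- $c_-\ge0$, since $\tilde u$ is optimal;
- $c_++c_-\le C(\rho^2\Delta+\rho\Delta^2)$, by (11);
- the tail of $\tilde u+\beta$ is feasible for the next planning problem, so the next plan exists and $J_\theta(z_{j+1})-J_\theta(z_j)\le c_+$.

This proves the first bound. In the second case, extend $\beta$ by zero. The tail is again feasible, and the cost changes by $O(\rho\Delta)$. ∎

**Theorem 1.** *Let $\theta\in[0,1]$ and let Assumptions 1–3 hold. Then w.o.p.:*

1. *For $\Delta=T$ and for every $\Delta\le\sqrt\epsilon$, the closed loop $x$ of the planning controller from $x_0$ is admissible and*
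$$c\,\epsilon^{4/3}\le J(x)-V^\star\le C\epsilon^{4/3}.$$
2. *The value of the model satisfies*
$$c\,\epsilon^{4/3}\le V^\star-V_\theta(x_0)-(2\theta-1)A\epsilon\le C\epsilon^{4/3},\qquad A\triangleq2\,\Gamma\big(1+\tfrac1n\big)\int_0^T\frac{u^{x_0}(t)^2\,dt}{(g\Upsilon^{1/n})(x^{x_0}(t))}.$$
*In particular, $V^\star-w_\infty^\star=A\epsilon+\Theta(\epsilon^{4/3})$.*

*Proof.* Let $x$ be any path from $x_0$ with $J_\theta(x)\le V_\theta(x_0)+C\rho\sqrt\epsilon$, and note that $\rho\sqrt\epsilon=o(\epsilon^{4/3})$. Proposition 2 gives $\mathcal E(x)\le C_1\epsilon^{4/3}$. Proposition 3 and (5) give $S(x)\le-c\epsilon^{4/3}$. On the other hand, (3) and (8) give
$$|S(x)|\le C\epsilon\max\{\epsilon^{3/8},\ \mathcal E(x)^{1/4}\}.$$
Since $\frac38>\frac13$, we obtain $\mathcal E(x)\ge c\epsilon^{4/3}$.

By Lemma 4, this proves item 1 for $\Delta\le\sqrt\epsilon$. The same estimates apply to the initial plan. When its input is applied in open loop, the state and the deviation $v$ both change by $O(\rho)=o(\epsilon^{2/3})$. By (2), this proves item 1 for $\Delta=T$.

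For item 2, Lemma 1 gives $M(x_0)=-(2\theta-1)A\epsilon+O(\rho^2)$. The lower bound is then Proposition 3. The upper bound follows from (5) for the initial plan, since $|S|\le C\epsilon^{4/3}$ there. ∎

### 4.2 From the moments

From now on $\theta=1$. The plans forming $\mu$ deviate from the optimal feedback by up to $C\epsilon^{2/3}$ in $L^2$. We show that the averages of these deviations against smooth functions are only of order $\epsilon$, up to logarithms.

We first bound the force exerted by the random field. Let $\bar R$ be the average of $R$ over balls of radius $\epsilon^2$, and put $P\triangleq\nabla\bar R$. Then $|\bar R-R|\le C\epsilon^2$, $|P|\le C$ and $|\mathbb EP|\le C\rho$.

**Lemma 5.** *Fix $a\in\mathcal X_0$ and $C_0$, and let $\sigma=C_0\epsilon^{2/3}$. W.o.p.,*
$$\sup_{y\in\mathcal B_a(\sigma)}\ \sup_{t\le T}\ \Big|\int_0^tP(y(s))\,ds\Big|\le\epsilon^{1/3}\Lambda^C .$$

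*Proof.* Put $O_\eta(x)\triangleq\sup_{|x'-x|\le\eta}|P(x')-P(x)|$. We first show that

$$
\mathbb EO_\eta(x)+\mathbb EO_\eta(x)^2\le C\Lambda^{n-1}\eta/\epsilon\qquad(\epsilon^2\le\eta\le3\epsilon). \tag{12}
$$

As $O_\eta\le C$, it suffices to treat the first moment. The event $\delta^+(x)\ge K_1\rho/2$ has negligible probability. Outside it, let $z_1$ be the sample attaining $\delta^+(x)$.

Consider the event that another sample $z$ has $b^+(x,z)\le\delta^+(x)+8K\eta$. The function $b^+(x,\cdot)$ grows at rate at least $K_1$ along rays from $x$. So $z$ must lie in a shell of volume at most $C\rho^{n-1}\eta$, determined by $\omega\setminus\{z\}$. Mecke's formula,
$$\mathbb E\sum_{z\in\omega}\varphi(z,\omega\setminus\{z\})=\epsilon^{-n}\int\mathbb E\varphi(z,\omega)\,dz,$$
bounds the probability of this event by $C\Lambda^{n-1}\eta/\epsilon$.

If there is no such sample, then $R=g^2/(g(z_1)+K|\cdot-z_1|)^2-1$ on $B(x,2\eta)$, and $O_\eta(x)\le C\eta/|x-z_1|$. Since $n\ge2$, we have $\mathbb E[1/\operatorname{dist}(x,\omega)]\le C/\epsilon$. This proves (12).

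Now fix $t$ in a grid of step $\epsilon$, which suffices since $P$ is bounded. Repeat the chaining of Proposition 2 for each component of $P\,\mathbf 1_{[0,t]}$, but stop at $\eta_j\asymp\epsilon^{4/3}$. At level $j$, (12) allows $D_0=C$ and $\Sigma=C\Lambda^{n+1}\eta_j$ in Lemma 3. The means are $O(\rho)$. With $\lambda=C'\sigma/\eta_j$, w.o.p. each term is at most
$$C\rho+C\sqrt{\Lambda^{n+1}\sigma}+C\epsilon\Lambda^2\sigma/\eta_j\le\epsilon^{1/3}\Lambda^C.$$
There are $O(\Lambda)$ levels. At the last one, the remainder is at most $\int O_{\eta_j}(y_j)\,dt$. Its mean is at most $\epsilon^{1/3}\Lambda^C$ by (12). Its deviation obeys the displayed bound, simultaneously for all $y_j$ in the net. ∎

**Lemma 6.** *Let $\phi(t,a)$ be a deterministic continuous function with $\|\phi(\cdot,a)\|_{C^2}\le1$ for all $a$. W.o.p., uniformly in the choice of $\phi$, every probability measure $\Pi$ on plans with initial law $da$ satisfies*
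$$\Big|\int\!\!\int_0^Tv(t)\,\phi(t,x(0))\,dt\,d\Pi\Big|\le\epsilon\Lambda^C .$$

*Proof.* Replacing $\phi$ by $-\phi$, it suffices to prove the upper bound.

*Step 1: localization.* Let $\mathcal P_a$ be the deterministic set of trajectories from $a$ that stay within $d_0$ of $x^a$ and have $\mathcal E\le C_1\epsilon^{4/3}$ and $|u|\le\bar u-2c_u$. Let $W(a,\omega)$ be the minimum over $\mathcal P_a$ of
$$\mathcal J_\omega(x)\triangleq J(x)+\int u^2R(x)\,dt .$$
Let $Z(a,\omega)$ be the largest value of $\int v\phi\,dt$ among the minimizers. Both extrema are attained, by weak compactness of the inputs.

By Proposition 2 and Lemma 4, w.o.p. these minimizers are exactly the plans from $a$, for every $a$. In all cases $|Z|\le C\epsilon^{2/3}$, and $Z(a,\cdot)$ depends only on the samples within $C\epsilon^{2/3}$ of the curve $x^a$.

*Step 2: moving the samples.* Fix $a$, and let $\zeta$ solve
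$$\dot\zeta=F_x(t,x^a)\zeta-g(x^a)\phi\,e,\qquad\zeta(0)=0 .$$
Then $\|\zeta\|_{C^3}\le C$. On a tube of fixed radius around $x^a$, there is a divergence-free field $\xi$ with $\xi(x^a(t))=\zeta(t)$ and $\|\xi\|_{C^2}\le C$.

To construct it, extend $x^a$ and $\zeta$ slightly beyond $[0,T]$. Take tubular coordinates $(s,y)\in\mathbb R\times\mathbb R^{n-1}$, with volume element $\jmath\,ds\,dy$. Let $(\zeta_1(s),\zeta_2(s))$ be the components of $\jmath(s,0)\zeta(s)$ in these coordinates, and set
$$\xi=\jmath^{-1}\Big(\zeta_1(s),\ \zeta_2(s)-\frac{\zeta_1'(s)}{n-1}\,y\Big).$$

The time-$\epsilon$ flow $\Psi$ of $\xi$ preserves volume. Apply it to the samples in the tube of half the radius. Complete the result by an independent Poisson process outside the image of that tube. The configuration $\omega'$ so obtained has the same law as $\omega$. Denote its fields by $R'$, $\bar R'$ and $P'$. Both $\Psi-\mathrm{id}$ and $g\circ\Psi-g$ are $O(\epsilon)$ in $C^1$. Hence, near the curve,

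$$
R'\circ\Psi=R+O(\epsilon\rho). \tag{13}
$$

*Step 3: $\mathbb EZ(a)\le\epsilon\Lambda^C$.* We work in the event that Step 1 and Lemma 5 apply to both $\omega$ and $\omega'$. Let $x$ attain $Z(a,\omega)$, and let $x'$ be the trajectory from $a$ with deviation $v'=v-\epsilon\phi$. Then $|x'-x|+|u'-u|\le C\epsilon$, so $x'$ is admissible for the model built on $\omega'$.

The function $y=x'-x-\epsilon\zeta$ satisfies $\dot y=F_x(t,x^a)y+O(\epsilon^{5/3}+\epsilon|v|)$, so $\|y\|_H\le C\epsilon^{5/3}$. Moreover $\Psi=\mathrm{id}+\epsilon\xi+O(\epsilon^2)$ in $C^1$, and $\|\xi(x)-\zeta\|_H\le C\epsilon^{2/3}$ by (3). Thus
$$\beta\triangleq x'-\Psi(x)\quad\text{satisfies}\quad\|\beta\|_H\le C\epsilon^{5/3}.$$

By (2), $J(x')=J(x)-2\epsilon Z+O(\epsilon^2)$. Using $|R'|\le C\rho$ and (13), we get
$$\mathcal J_{\omega'}(x')-\mathcal J_\omega(x)=-2\epsilon Z+\int u^2\big(R'(x')-R'(\Psi(x))\big)\,dt+O(\epsilon\rho).$$
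In the integral, replacing $u^2$ by $\alpha$ costs $O(\epsilon^{7/3})$, and replacing $R'$ by $\bar R'$ costs $O(\epsilon^2)$. What remains is
$$\int_0^1\!\!\int_0^T\alpha\,\beta\cdot P'\big(\Psi(x)+s\beta\big)\,dt\,ds .$$
The curves $\Psi(x)+s\beta$ lie in $\mathcal B_a(C_0\epsilon^{2/3})$ for a suitable $C_0$. An integration by parts in $t$ and Lemma 5 bound this term by $C\|\beta\|_H\,\epsilon^{1/3}\Lambda^C$. Consequently, w.o.p.,
$$2\epsilon Z(a,\omega)\le W(a,\omega)-W(a,\omega')+\epsilon^2\Lambda^C .$$
All these variables are bounded, and the two values of $W$ have the same law. Taking expectations proves the claim.

*Step 4: averaging over the box.* Partition $\mathbb R^n$ into cubes of side $\epsilon^{2/3}$. Say that $a$ *uses* a cube if the cube is within $C\epsilon^{2/3}$ of $x^a$. The maps $a\mapsto x^a(t)$ are uniformly bi-Lipschitz. Discretizing $t$ with step $\epsilon^{2/3}$ shows that each cube is used by a set of initial states of measure at most $p=C\epsilon^{2(n-1)/3}$.

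We apply Finner's inequality [15], in the manner of [16]. It states that
$$\mathbb E\prod_l G_l^{c_l}\le\prod_l(\mathbb EG_l)^{c_l}$$
for nonnegative functions $G_l$ of independent variables and weights $c_l>0$, provided that the weights of the functions depending on any one variable sum to at most $1$.

Group the initial states into finitely many classes according to the cubes they use. Let $\pi_l>0$ be the measure of class $l$, and let $Z_l$ be the average of $Z-\mathbb EZ$ over it. Take $G_l=e^{spZ_l}$ and $c_l=\pi_l/p$. With Hoeffding's lemma, we obtain for all $s$
$$\mathbb E\exp\Big(s\int(Z-\mathbb EZ)\,da\Big)\le\exp\big(Cs^2p\,\epsilon^{4/3}\big).$$
Hence, w.o.p.,

$$
\int Z\,da\le\int\mathbb EZ\,da+\epsilon^{(n+1)/3}\Lambda. \tag{14}
$$

Since $n\ge2$, Step 3 completes the proof. ∎

Let $e_r\triangleq\min_{p\in\mathcal K_r}\sup_{\mathcal N}|p-\kappa|$. A smooth cutoff extends $\kappa$ from $\mathcal N$ to a function with values in a compact subinterval of $(-\bar u,\bar u)$. Jackson's theorem then gives $e_r=O(r^{-k})$ for every $k$.

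**Theorem 2.** *Under Assumptions 1 and 2, there is a constant $C_*$ for which the following holds w.o.p. Let $\mu$ be any optimal measure, and let $r\ge1$ satisfy*
$$\gamma_r\triangleq C_*r^{C_*}\big(e_r+\epsilon\Lambda^{C_*}\big)\le1 .$$
*Then, from every $a\in\mathcal X_0$, the closed loop $x$ of $\hat\kappa_r$ on the true system is admissible and*
$$J(x)-V(0,a)\le\gamma_r^2 .$$
*In particular, for fixed $\nu\in(0,1)$ and $r=\lceil\epsilon^{-\nu/(4C_*)}\rceil$, the excess cost is w.o.p. at most $\epsilon^{2-\nu}$.*

*Proof.* Put $\|\phi\|_\star^2\triangleq\iint\phi(t,x^a(t))^2\,dt\,da$, and let $\mathcal T_r$ be the $r^{-2}$-neighborhood of $\mathcal T$. The set $\mathcal T$ is a diffeomorphic image of a box, so it is a union of simplices of inradius at least $c$. For $\phi$ of degree at most $r$, Markov's inequality on these simplices gives $\sup_{\mathcal T}|\nabla\phi|\le Cr^2\sup_{\mathcal T}|\phi|$.

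It follows that $|\phi|$ exceeds half its maximum on a subset of $\mathcal T$ of volume at least $cr^{-2(n+1)}$. Iterating Markov's inequality in Taylor's formula, we obtain

$$
\|\phi\|_{C^2(\mathcal T_r)}\le Cr^{n+5}\|\phi\|_\star . \tag{15}
$$

The condition $\gamma_r\le1$ implies $r\le\epsilon^{-1/C_*}$, so $r^{n+5}\epsilon^{2/3}=o(1)$ if $C_*$ is large. By Propositions 1 and 2, $\mu$ is a mixture of plans that stay within $C\epsilon^{2/3}$ of the curves $x^a$. Writing $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, (15) gives

$$
\tfrac12\|\phi\|_\star\le\|\phi\|_\mu\le2\|\phi\|_\star . \tag{16}
$$

Along a plan, the coordinate $u$ of $\mu$ is the model input $\tilde u=\kappa(t,x)+v+O(\rho)$. Hence
$$\langle u-\kappa,\phi\rangle_\mu=\int\!\!\int_0^Tv\,\phi(t,x^a(t))\,dt\,d\Pi+O\big(\rho\|\phi\|_{C^1(\mathcal T_r)}\big),$$
where $\Pi$ is the mixing measure and $a=x(0)$. Apply Lemma 6 to each element of a $\|\cdot\|_\star$-orthonormal basis, rescaled by means of (15). Only polynomially many functions occur over all permitted $r$. So w.o.p., for all these $r$ and all $\phi$ of degree at most $r$,

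$$
|\langle u-\kappa,\phi\rangle_\mu|\le r^C\epsilon\Lambda^C\|\phi\|_\star . \tag{17}
$$

Let $p\in\mathcal K_r$ attain $e_r$, and take $\phi=\hat\kappa_r-p$. Since $\hat\kappa_r$ is a projection on a convex set containing $p$, we have $\|\phi\|_\mu^2\le\langle u-p,\phi\rangle_\mu$. By (16) and (17), $\|\phi\|_\star\le C(e_r+r^C\epsilon\Lambda^C)$. Then (15) gives
$$|\hat\kappa_r-\kappa|\le\gamma'\triangleq Cr^C(e_r+\epsilon\Lambda^C)\qquad\text{on }\mathcal T_r\cap\mathcal N,$$
with $C$ independent of $C_*$.

As long as the closed loop stays within $\min\{d_0,r^{-2}\}$ of $x^a$, Gronwall's lemma bounds its distance to $x^a$ by $C\gamma'$. For large $C_*$, this is less than $\min\{d_0,r^{-2}\}$, so the bound holds on all of $[0,T]$. By (2), the excess cost is at most $T\gamma'^2\le\gamma_r^2$. The last assertion follows from $e_r=O(r^{-k})$. ∎

**Remark 2.** By (16), $\hat\kappa_r$ is unique and depends continuously on finitely many moments. The theorem thus persists, with $2\gamma_r^2$, for pseudo-moments close enough to those of an optimal measure. We do not estimate the relaxation degree that this requires.

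## 5 An explicit example

Let $e_1$ be the first basis vector, let $0\le\gamma\le\frac1{10}$, and take
$$f=e_1,\qquad g=1+\gamma x_1,\qquad q=0,\qquad h=-2x_n,\qquad T=K=1,$$
with $\mathcal X=[-5,5]^n$, $\mathcal U=[-2,2]$ and $\mathcal X_0=[-0.1,0.1]^n$. Near $\mathcal T$,
$$V(t,x)=-2x_n-\int_0^{1-t}g(x+se_1)^2\,ds,\qquad\kappa=g,$$
and the optimal velocity is $e_1+g^2e$. Assumptions 1 and 2 hold. Assumption 3 holds unless $\gamma=0$ and $\theta=\frac12$. Moreover $e_r=0$ for all $r\ge1$.

For $\gamma>0$, optimistic planning and LI-MPC therefore lose $\Theta(\epsilon^{4/3})$, while the *affine* CD feedback loses at most $\epsilon^2\Lambda^C$. The next result shows that averaging does not remove the optimistic bias altogether.

**Proposition 4.** *Let $\gamma=0$ and $n\ge3$. There is $c>0$ such that w.o.p., for every optimal $\mu$ and every $1\le r\le\epsilon^{-c}$, the excess cost of $\hat\kappa_r$ averaged over $\mathcal X_0$ is at least $c\epsilon^2$.*

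*Proof.* Here $R=(1+\delta)^{-2}-1=-2\delta+O(\rho^2)$, with $\delta=\min\{\rho,\operatorname{dist}(\cdot,\omega)\}$. The constant $A>0$ does not depend on the initial state. By Lemma 1 and (8), w.o.p. every plan satisfies
$$\int_0^1\delta(x)\,dt=\tfrac12A\epsilon+o(\epsilon).$$

Use $W$ and $Z$ from the proof of Lemma 6, with $\phi\equiv-1$. Put $\lambda=\epsilon^2$, consider the shear $\Psi(x)=x+\lambda(x_1-a_1)e$, and let $\omega'=\Psi(\omega)$. The shear preserves volume, and its smallest singular value is at least $1-\lambda/2$. Therefore $R'\circ\Psi\le R+\lambda\delta$.

If $x$ attains $Z$, then $\Psi(x)$ is the trajectory with input $u+\lambda$. Expanding its cost with $u=1+v$ gives, w.o.p.,
$$W(a,\omega')-W(a,\omega)\le\lambda\Big(2\int v\,dt-3\int\delta(x)\,dt+o(\epsilon)\Big)=\lambda\Big(-2Z-\tfrac32A\epsilon+o(\epsilon)\Big).$$
Taking expectations gives $\mathbb EZ\le-\frac34A\epsilon+o(\epsilon)$. Since $n\ge3$, the error in (14) is $o(\epsilon)$.

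Every plan has $\int v\,dt\ge-Z$ and $\tilde u=u/(1+\delta)$. Thus $\int(\tilde u-1)\,dt\ge-Z-\frac12A\epsilon+o(\epsilon)$. Averaging over the plans, w.o.p.
$$\langle u-1,1\rangle_\mu\ge\tfrac14A\epsilon-o(\epsilon).$$

Put $\phi=\hat\kappa_r-1$. The constant $2$ belongs to $\mathcal K_r$, so $\langle u-1-\phi,\,1-\phi\rangle_\mu\le0$. It follows that $\langle u-1,1\rangle_\mu\le\langle u,\phi\rangle_\mu\le2\|\phi\|_\mu$. By (16), $\|\phi\|_\star\ge c\epsilon$.

By the proof of Theorem 2, the closed loop $x$ from $a$ stays within $r^C\epsilon\Lambda^C$ of $x^a$. For $r\le\epsilon^{-c}$ with $c$ small, (15) then gives $|\phi(t,x)-\phi(t,x^a)|\le\frac12\|\phi\|_\star$. By (2), the average excess cost is $\iint\phi(t,x)^2\,dt\,da\ge\frac14\|\phi\|_\star^2$. ∎

## 6 Conclusion

For regular, nondegenerate problems with a smooth scalar gain and uniform noise-free samples, the framework of [1] has three distinct scales. The best-case bound has a gap of order $N^{-1/n}$. Exact planning, optimistic or by Lipschitz interpolation, loses the order $N^{-4/(3n)}$ in open loop and with fast replanning. The CD feedback of suitable degree loses at most $N^{-(2-\nu)/n}$. Planning is less accurate because it takes short detours to profit from errors in the model, and the polynomial fit averages these detours out.

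The lower bounds concern these particular controllers. They do not apply to estimators that use the smoothness of the gain, nor to planners restricted to a coarse time grid or to local optimization. The effect of a finite relaxation degree on the closed loop, active constraints, several inputs, and the slack-based selection of samples remain to be studied.

## References

[1] O. Khattabi, M. Tacchi-Bénard, and S. Olaru, "Convex computation of cost bounds for data-driven nonlinear optimal control," arXiv:2611.32747, 2026.

[2] A. Majumdar, R. Vasudevan, M. M. Tobenkin, and R. Tedrake, "Convex optimization of nonlinear feedback controllers via occupation measures," *Int. J. Robotics Research*, vol. 33, 2014.

[3] M. Korda, D. Henrion, and C. N. Jones, "Controller design and value function approximation for nonlinear dynamical systems," *Automatica*, vol. 67, 2016.

[4] M. Jones and M. M. Peet, "Polynomial approximation of value functions and nonlinear controller design with performance bounds," arXiv preprint, 2020.

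[5] J. M. Manzano, D. Limon, D. Muñoz de la Peña, and J.-P. Calliess, "Robust learning-based MPC for nonlinear constrained systems," *Automatica*, vol. 117, 2020.

[6] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," in *NeurIPS*, 2019.

[7] A. R. Kerstein and W. T. Ashurst, "Propagation rate of growing interfaces in stirred fluids," *Phys. Rev. Lett.*, vol. 68, 1992.

[8] J. R. Mayo and A. R. Kerstein, "Scaling of Huygens-front speedup in weakly random media," arXiv:physics/0702211, 2007.

[9] F. Otto, M. Palmieri, and C. Wagner, "On minimizing curves in a Brownian potential," arXiv:2503.12471, 2025.

[10] Y. Bakhtin, E. Cator, and K. Khanin, "Space-time stationary solutions for the Burgers equation," *J. Amer. Math. Soc.*, vol. 27, 2014.

[11] B. Dembin, D. Elboim, D. Hadas, and R. Peled, "Minimal surfaces in random environment," arXiv preprint, 2024.

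[12] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

[13] M. Sh. Birman and M. Z. Solomjak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Mat. Sbornik*, vol. 73, 1967.

[14] G. Last and M. D. Penrose, "Poisson process Fock space representation, chaos expansion and covariance inequalities," *Probab. Theory Related Fields*, vol. 150, 2011.

[15] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, 1992.

[16] D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan, "A tail bound for read-$k$ families of functions," *Random Structures & Algorithms*, vol. 47, 2015.
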